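\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry,enumitem,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\HH}{\mathbb H}
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\mm}{\mathfrak m}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\1}{\mathbf 1}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}

\newtheorem{thm}{Theorem}
\newtheorem{assu}{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\title{Uniform log-Sobolev inequalities modulo phases\\ for mean field particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

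\begin{document}
\maketitle

\begin{abstract}
When the free energy of a mean field model has several critical points, the log-Sobolev constant of the $N$-particle Gibbs measure vanishes as $N$ grows. We show that a uniform inequality survives once the weights of the phases are left free. For smooth energies with non-degenerate critical points, and with no convexity or smallness condition, the Fisher information of any law controls its relative entropy inside each well and its mass outside the wells, uniformly in $N$ and up to an exponentially small term. We then prove that, from an arbitrary initial configuration (of polynomial size on $\R^d$), the Langevin particle system passes all saddle points and relaxes to a mixture of metastable Gibbs states in a time of order $\ln N$, which is optimal. Continuous families of phases are covered up to a bounded entropy error. The starting point is a decomposition theorem valid for every landscape. It also gives, with a bounded defect, the local log-Sobolev inequalities that Monmarch\'e asked about in \cite{M24}.
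\end{abstract}

\section{Settings and results}

\subsection{Notations}

Let $E$ be $\R^d$ or $\T^d$, and let $\HH$ be a separable Hilbert space with scalar product $z\cdot z'$ and norm $|z|$. Given $V:E\to\R$, $\varphi:E\to\HH$ and $R:\HH\to\R$, we consider on $\mathcal P_2(E)$ the energy and the free energy
\[
F(m)=\int V\dd m+R\big(m(\varphi)\big),\qquad \cF(m)=F(m)+\int m\ln m ,
\]
where $m(\varphi)=\int\varphi\dd m$. Measures are identified with their densities. This class contains all smooth pair interactions on the torus and the usual granular media models, see Section~\ref{sec:examples}. For $x\in E^N$, set
\[
\mu_x=\frac1N\sum_{i=1}^N\delta_{x_i},\quad z_x=\mu_x(\varphi),\quad U_N(x)=NF(\mu_x),\quad \mm=e^{-U_N(x)}\dd x,\quad m_*^N=\frac{\mm}{Z_N},
\]
with $Z_N=\mm(E^N)$. The Gibbs measure $m_*^N$ is reversible for
\begin{equation}\label{eq:Langevin}
\mathrm dX_t=-\na U_N(X_t)\dd t+\sqrt2\dd B_t ,
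\end{equation}
whose semi-group is denoted by $P_t$.

We write $\cW_2$ for the Wasserstein distance, $\cH(\nu|\mu)$ for the relative entropy and $\cI(\nu|\mu)=4\int|\na\sqrt{\mathrm d\nu/\mathrm d\mu}|^2\dd\mu$ for the Fisher information. A log-Sobolev inequality (LSI) with constant $\rho$ for $\mu$ means $2\rho\cH(\cdot|\mu)\le\cI(\cdot|\mu)$. For a law $\nu$ on $E^N$ we abbreviate
\[
\cI_N(\nu)=\cI(\nu|m_*^N),\qquad \ell_\nu=\ln\nu+U_N,\qquad \cF^N(\nu)=\int\ell_\nu\dd\nu=\cH(\nu|m_*^N)-\ln Z_N .
\]

Let $\cZ$ be the closed convex hull of $\varphi(E)$. The local equilibria and the self-consistency map are
\[
V_z=V+\na R(z)\cdot\varphi,\qquad m_z\propto e^{-V_z},\qquad T(z)=m_z(\varphi).
\]
The critical points of $\cF$ are the measures $m_\zeta$ with $\zeta$ in $\cK=\{\zeta\in\cZ:\ T(\zeta)=\zeta\}$.

The letters $C,c$ stand for positive constants which may change from line to line. They depend on the model and on the radius $r$ fixed below, but never on $N$, on time or on the law under study. All statements are for $N$ larger than such a constant.

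\subsection{Motivations and related works}

\paragraph{General bibliography.}
An LSI for $m_*^N$ with a constant independent of $N$ implies that \eqref{eq:Langevin} equilibrates in a time of order $\ln N$. It also forces $\cF$ to have a single critical point \cite{DGPS}. It is therefore false below a phase transition, and for objectives with several local minima. In these situations one expects the system to select a local minimizer quickly, to equilibrate around it, and to stay there for an exponentially long time. Our aim is to prove this and to identify the functional inequalities behind it.

For small noise in a fixed dimension, inequalities restricted to basins of attraction are proven in \cite{MS}, and the logarithmic time needed to pass saddle points is studied in \cite{Kifer,Bakhtin}. Here the temperature is fixed and the dimension grows. Laws with a small Fisher information are also what Langevin algorithms are guaranteed to produce without convexity \cite{BCESZ}, which is another reason to describe them.

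\paragraph{Specific recent works.}
The single-phase regime is now well understood. Uniform LSI were obtained for flat-convex energies in \cite{W24,CNZ}, for a small semi-convex perturbation in \cite{M24}, and from conditions on the free energy in \cite{BBD,M26}. S.~Wang \cite{W25} derived inequalities with a bounded defect from a global non-linear LSI. On the torus, Delgadino, Gvalani and Rosenzweig \cite{DGR} identified the limit of the optimal constant, which settles the conjecture of \cite{DGPS}.

With several phases, local non-linear LSI for $\cF$ are established in \cite{MR}. For a quadratic attraction, and independent initial positions in the basin of a given stable state, \cite{M25a} proves fast local relaxation by modifying the energy outside one well; see also \cite{M25b}. Exponentially long confinement near a stable state is shown in \cite{CC}, and transition times on the circle are studied in \cite{Banerjee}. In \cite[Section 1.4.5]{M24}, Monmarch\'e asked for local defective LSI near a critical point, uniform in $N$ with a defect $o(N)$, and for their consequences. This question is our starting point. In the presence of several phases, we are not aware of an earlier uniform LSI valid for all laws, or of an entropic relaxation estimate valid for all initial configurations.

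Several of our tools are borrowed. Lemma~\ref{lem:stein}(i) adapts Chatterjee's derivation of mean field equations \cite{Chatterjee}, with a one-particle comparison as in \cite{CRW}. Theorem~\ref{thm:decomp} is in the spirit of the decompositions into near-product measures of \cite{EG,Austin}, and it uses a Gaussian auxiliary variable as \cite{BBD} does. The cutoff arguments come from semiclassical analysis \cite{Simon}, and the tightening step follows an idea of Aida \cite{Aida}. The link between error bounds and quadratic growth is classical in optimization, see \cite{RB}.

\subsection{Results}

Our first condition only concerns regularity and one-particle measures.

\begin{assu}\label{assu:1}\
\begin{enumerate}[label=(\roman*)]
\item $V$, $\varphi$ and $R$ are $\mathcal C^2$, $\varphi$ is $L$-Lipschitz, $\|\na^2R\|\le M$ on $\cZ$, and $Z_N<\infty$.
\item The measures $m_z$, $z\in\cZ$, are well defined and satisfy an LSI with a common constant $\rho>0$.
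\item The Hessians $\na^2V_z$, $z\in\cZ$, are bounded below by a common (possibly negative) constant.
\end{enumerate}
\end{assu}

No relation between $L$, $M$ and $\rho$ is imposed. Item (iii) is used only for the dynamics. The first theorem says that a law with bounded Fisher information is a mixture of almost independent, almost self-consistent states, with errors that do not grow with $N$.

\begin{thm}\label{thm:decomp}
Under Assumption~\ref{assu:1}, let $\nu\in\mathcal P_2(E^N)$ with $\cI_N(\nu)<\infty$. There is a pair $(X,Z)$ with $X\sim\nu$ and $Z=\EE[z_X|Z]\in\cZ$ such that the conditional law $\nu^Z$ of $X$ given $Z$ satisfies
\[
\EE\Big[\cI\big(\nu^Z|m_Z^{\otimes N}\big)+N|z_X-Z|^2+N|Z-T(Z)|^2\Big]\le C\big(1+\cI_N(\nu)\big).
\]
\end{thm}

\begin{cor}\label{cor:local}
Under Assumption~\ref{assu:1}, let $\zeta\in\cK$. Suppose that the non-linear LSI $\cF(m)-\cF(m_\zeta)\le C\,\cI(m|m_{m(\varphi)})$ holds in a $\cW_2$-neighborhood of $m_\zeta$. Then there is $\varepsilon>0$ such that every law $\nu$ concentrated on $\{x:\cW_2(\mu_x,m_\zeta)\le\varepsilon\}$ satisfies
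\[
\cH(\nu|m_*^N)-\cH(m_\zeta^{\otimes N}|m_*^N)\le C\big(1+\cI_N(\nu)\big).
\]
\end{cor}

Both are proven in Section~\ref{sec:decomp}. The global results need a non-degeneracy condition.

\begin{assu}\label{assu:2}
The set $\cK$ is non-empty and compact, the set $\mathcal V=\{\cF(m_\zeta):\zeta\in\cK\}$ is finite, and there is $c_0>0$ such that $|z-T(z)|\ge c_0\dist(z,\cK)$ for all $z\in\cZ$.
\end{assu}

This holds for Morse and Morse--Bott landscapes, and generically for bounded interactions (Proposition~\ref{prop:generic}). For $\zeta\in\cK$, let $\Sigma_\zeta$ be the covariance operator of $\varphi$ under $m_\zeta$ and let $A_\zeta=\na^2R(\zeta)$. The set of stable states is
\[
\cS=\{\zeta\in\cK:\ \Sigma_\zeta+\Sigma_\zeta A_\zeta\Sigma_\zeta\ge0\}.
\]
We will see that it is compact and corresponds to the local minimizers of $\cF$. We split it into $\cS_1,\dots,\cS_K$, which are its points if $\cS$ is finite, and the level sets of $\zeta\mapsto\cF(m_\zeta)$ otherwise. Fix a small enough $r>0$, independent of $N$. The wells, the region between them and the metastable Gibbs states are
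\[
B_k=\{x:\dist(z_x,\cS_k)\le r\},\qquad B_0=E^N\setminus\bigcup_{k=1}^KB_k,\qquad \pi_k^N=m_*^N(\cdot\,|B_k).
\]
Finally, $\zeta_x$ is a measurably chosen point of $\cK$ nearest to $z_x$. The next two theorems are our main results.

\begin{thm}\label{thm:LSI}
Under Assumptions~\ref{assu:1} and~\ref{assu:2}, let $\nu$ be any law on $E^N$ with $\cI_N(\nu)<\infty$.
\begin{enumerate}[label=(\roman*)]
\item We have
\begin{align}
\int\big|\ell_\nu(x)-N\cF(m_{\zeta_x})\big|\,\nu(\mathrm dx)&\le C\big(\cI_N(\nu)+\ln N\big),\label{eq:levels}\\
\nu(B_0)&\le C\,\cI_N(\nu)+e^{-cN}.\label{eq:outside}
\end{align}
In \eqref{eq:levels}, $\ln N$ can be replaced by $1$ if $\cK$ is finite, or if the absolute value is replaced by the positive part.
\item If $\cS$ is finite, the following LSI modulo phases holds:
\begin{equation}\label{eq:modulo}
\cH_{\rm ph}(\nu):=\nu(B_0)+\sum_{k=1}^K\nu(B_k)\,\cH\big(\nu(\cdot|B_k)\,\big|\,\pi_k^N\big)\le C\,\cI_N(\nu)+e^{-cN}.
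\end{equation}
\item If $\cK$ is a single point, then $\cH(\nu|m_*^N)\le C\,\cI_N(\nu)$.
\end{enumerate}
\end{thm}

Item (iii) is a by-product, to be compared with \cite{M26,DGR}. The proof is in Section~\ref{sec:LSI}.

\begin{thm}\label{thm:dyn}
Under Assumptions~\ref{assu:1} and~\ref{assu:2}, let $\nu_0\in\mathcal P_2(E^N)$ and $\nu_t=\nu_0P_t$. Set $\mathsf n=N+\int|x|^2\dd\nu_0$ if $E=\R^d$, and $\mathsf n=N$ if $E=\T^d$. For all $t\ge2$:
\begin{enumerate}[label=(\roman*)]
\item There is a probability measure $p_t$ on $\cS$ such that
\[
\cH\Big(\nu_t\,\Big|\int_{\cS}m_\zeta^{\otimes N}\,p_t(\mathrm d\zeta)\Big)\le\mathsf n^Ce^{-ct}+C .
\]
\item If $\cS$ is finite, then $\cH_{\rm ph}(\nu_t)\le\mathsf n^Ce^{-ct}+e^{-cN}$. Moreover there is a probability vector $(p_k)$, depending on $\nu_0$ but not on $t$, such that
\[
\Big\|\nu_t-\sum_{k=1}^Kp_k\pi_k^N\Big\|_{TV}\le\mathsf n^Ce^{-ct}+te^{-cN}.
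\]
\end{enumerate}
\end{thm}

The initial law may be a Dirac mass, need not be exchangeable, and may sit on a saddle point or on its stable manifold. Item (i) is a generation of chaos, conditional on the phase, which holds at all times after $C\ln\mathsf n$. The proof is in Section~\ref{sec:dyn}.

\subsection{Discussion and examples}

\subsubsection{Sharpness and scope}

The order $\ln N$ is already needed for independent Ornstein--Uhlenbeck particles started from $(1,\dots,1)$. Taking $\nu=m_*^N$ shows that \eqref{eq:outside} and \eqref{eq:modulo} require an additive term.

By \eqref{eq:grad} below, $\cI_N(m_\zeta^{\otimes N})$ is bounded for every $\zeta\in\cK$, stable or not. This explains why Corollary~\ref{cor:local} differs in two ways from the formulation suggested in \cite{M24}. First, one has to subtract $\cH(m_\zeta^{\otimes N}|m_*^N)$, which is of order $N$ unless $m_\zeta$ is a global minimizer. For a global minimizer, under Assumption~\ref{assu:2}, applying \eqref{eq:levels} to $m_*^N$ shows that this term is $O(\ln N)$, and $O(1)$ if $\cK$ is finite. Second, it is not enough to localize in expectation, since one could then mix in a small proportion of a critical state with higher free energy.

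For the same reason, Theorem~\ref{thm:dyn} does not come from Gr\"onwall's lemma applied to a relative entropy. At a saddle point, the entropy in (i) is of order $N$ while the Fisher information is of order $1$.

Our constants are not explicit, and we do not study the exponentially long transitions between wells. For degenerate landscapes, for instance at a critical temperature, only Theorem~\ref{thm:decomp} and its corollary apply.

\subsubsection{Checking the assumptions}\label{sec:examples}

Under Assumption~\ref{assu:1}, $|\varphi|$ has Gaussian tails under each $m_z$. Hence $\Lambda(\theta)=\ln\int e^{\theta\cdot\varphi-V}$ is finite and smooth on $\HH$, and $T=\na\Lambda\circ(-\na R)$ is $\mathcal C^1$. The derivative of $z\mapsto z-T(z)$ at $\zeta\in\cK$ is $\mathrm{Id}+\Sigma_\zeta A_\zeta$, and $\Sigma_\zeta$ is trace class. We call $\zeta$ non-degenerate if this derivative is invertible.

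\begin{prop}\label{prop:generic}
Let Assumption~\ref{assu:1} hold, and suppose that $|T(z)|\le(1-c)|z|+C$ on $\cZ$.
\begin{enumerate}[label=(\roman*)]
\item Assumption~\ref{assu:2} holds if all points of $\cK$ are non-degenerate, and $\cK$ is then finite. More generally, it holds if $\cK$ is a finite disjoint union of compact connected $\mathcal C^1$ submanifolds with tangent spaces $\ker(\mathrm{Id}+\Sigma_\zeta A_\zeta)$.
\item If $\varphi$ and $\na^2\varphi$ are bounded, then for a residual set of $\theta\in\HH$ the model with potential $V+\theta\cdot\varphi$ satisfies Assumptions~\ref{assu:1} and~\ref{assu:2}, with $\cK$ finite.
\end{enumerate}
\end{prop}

This is proven in Section~\ref{sec:landscape}. Here are three examples.

\begin{itemize}
\item \emph{Pair interactions on the torus.} Let $F(m)=\int V\dd m+\frac12\int W\dd m^{\otimes2}$ with $V,W$ smooth. Let $\varphi$ be the real Fourier basis with weights $(1+|k|)^{-s}$, where $s>d/2+2$. Then $R$ is a bounded quadratic form, and Assumption~\ref{assu:1} follows from the Holley--Stroock lemma. Thus, for every such $W$ and at any given temperature, \eqref{eq:modulo} and Theorem~\ref{thm:dyn}(ii) hold for a generic external potential.
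\item \emph{Double well with quadratic attraction.} Here $E=\R$, $V$ is an even confining quartic polynomial, $\varphi(x)=x$ and $R(z)=-az^2/2$ with $a>0$. The map $T$ is odd, sublinear, and concave on $\R_+$ \cite{EMN}. The results apply whenever $T'(0)\neq1$, that is, away from the critical point of the model.
\item \emph{Plane rotators.} Take the circle, $V=0$, $\varphi=(\cos,\sin)$ and $R(z)=-a|z|^2/2$ with $a>2$. Then $\cK$ consists of an unstable point and a stable circle \cite{BGP}, and Proposition~\ref{prop:generic}(i) applies. From any configuration and at all times after $C\ln N$, the law is within a bounded entropy of a mixture of independent synchronized states.
\end{itemize}

\section{Decomposition into almost independent states}\label{sec:decomp}

In this section only Assumption~\ref{assu:1} is used. We write $g(z)=z-T(z)$.

\subsection{Preliminary bounds}

The map $x\mapsto z_x$ is $L/\sqrt N$-Lipschitz. We have $\na_iU_N(x)=\na V_{z_x}(x_i)$ and $|\na V_z-\na V_{z'}|\le LM|z-z'|$. Hence, for $z,z'\in\cZ$,
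\begin{equation}\label{eq:grad}
\big|\na U_N(x)+\na\ln m_z^{\otimes N}(x)\big|^2\le CN|z_x-z|^2,\qquad \cI(m_z|m_{z'})\le C|z-z'|^2 .
\end{equation}
The LSI tensorizes and implies the Poincar\'e and Talagrand inequalities \cite{BGL}. So the centered moments of $m_z$ are bounded uniformly in $z\in\cZ$, and
\begin{equation}\label{eq:WI}
\cW_2(\sigma,m_z)\le\rho^{-1}\sqrt{\cI(\sigma|m_z)},
\end{equation}
with the same bound for $m_z^{\otimes N}$. In particular $z\mapsto m_z$ (for $\cW_2$), $T$ and $g$ are Lipschitz on $\cZ$.

Set $D(z',z)=R(z')-R(z)-\na R(z)\cdot(z'-z)$, so that $|D(z',z)|\le M|z'-z|^2/2$. Set also $G(z)=R(z)-\na R(z)\cdot z-\ln\int e^{-V_z}$. A direct computation gives
\begin{equation}\label{eq:expand}
\begin{aligned}
U_N(x)+\ln m_z^{\otimes N}(x)&=NG(z)+ND(z_x,z),\\
\cF(m)&=\cH(m|m_z)+G(z)+D\big(m(\varphi),z\big).
\end{aligned}
\end{equation}
Using the second line with $(m,z)=(m_{\zeta'},\zeta)$, and then exchanging $\zeta$ and $\zeta'$, we get
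\begin{equation}\label{eq:values}
G(\zeta)=\cF(m_\zeta),\qquad|G(\zeta)-G(\zeta')|\le\tfrac M2|\zeta-\zeta'|^2\qquad(\zeta,\zeta'\in\cK).
\end{equation}

\subsection{Approximate self-consistency}

\begin{lem}\label{lem:stein}
Let $\nu\in\mathcal P_2(E^N)$.
\begin{enumerate}[label=(\roman*)]
\item $N\int|g(z_x)|^2\dd\nu\le C(1+\cI_N(\nu))$.
\item For each $\zeta\in\cK\setminus\cS$ there are $r_\zeta,c_\zeta,N_\zeta>0$, independent of $\nu$, such that $\cI_N(\nu)\ge c_\zeta$ whenever $N\ge N_\zeta$ and $\nu$ is concentrated on $\{|z_x-\zeta|\le r_\zeta\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $X\sim\nu$ and $z=z_X$, and suppose that $I=\cI_N(\nu)$ is finite. Let $\nu_i$ be the conditional law of $X_i$ given the other particles $X_{\ne i}$, and define
\[
\eta_i=\varphi(X_i)-\nu_i(\varphi),\quad \bar z_i=\EE[z|X_{\ne i}]=z-\frac{\eta_i}N,\quad v_i=\EE\big[|\eta_i|^2\big|X_{\ne i}\big],\quad I_i=\EE\big[|\na_i\ell_\nu(X)|^2\big|X_{\ne i}\big].
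\]
Then $\bar z_i\in\cZ$ and $\sum_i\EE I_i=I$. Put $w_i=\cW_2(\nu_i,m_{\bar z_i})$. By \eqref{eq:WI} and the moment bound on $m_{\bar z_i}$,
\[
\rho w_i\le\sqrt{I_i}+LM\sqrt{v_i}/N,\qquad\sqrt{v_i}\le Lw_i+C .
\]
For large $N$ this gives
\begin{equation}\label{eq:vw}
v_i\le C(1+I_i),\qquad w_i^2\le C(I_i+N^{-2}).
\end{equation}
The vectors $b_i=\nu_i(\varphi)-T(z)$ satisfy $|b_i|\le Lw_i+C|\eta_i|/N$. Therefore $\sum_i\EE|b_i|^2\le C(I+1/N)$.

Let $Q$ be an orthogonal projection of $\HH$. Take the scalar product of the identity $Ng(z)=\sum_i(\eta_i+b_i)$ with $Qg(z)$. Since $\EE[Q\eta_i\cdot g(\bar z_i)]=0$ and $2b_i\cdot Qg(z)\le|b_i|^2+|Qg(z)|^2$, we obtain
\begin{equation}\label{eq:stein}
\frac N2\,\EE|Qg(z)|^2\le\sum_{i=1}^N\EE\big[Q\eta_i\cdot(g(z)-g(\bar z_i))\big]+C\Big(I+\frac1N\Big).
\end{equation}
The sum is at most $CN^{-1}\sum_i\EE v_i\le C(1+I/N)$. The choice $Q=\mathrm{Id}$ proves (i).

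For (ii) we may assume $I\le1$. Choose a unit vector $\theta$ with $\theta\cdot Dg(\zeta)\Sigma_\zeta\theta=-\lambda<0$, where $Dg(\zeta)=\mathrm{Id}+\Sigma_\zeta A_\zeta$, and let $Q$ project onto $\theta$. Both $z$ and $\bar z_i$ lie in the ball of radius $r_\zeta$ around $\zeta$. On this ball $\|Dg-Dg(\zeta)\|\le\epsilon$, where $\epsilon\to0$ with $r_\zeta$. The sum in \eqref{eq:stein} is thus at most
\[
\frac1N\sum_{i=1}^N\EE\big[\theta\cdot Dg(\zeta)\,\mathrm{Cov}_{\nu_i}(\varphi)\,\theta+\epsilon v_i\big].
\]
Moreover $\|\mathrm{Cov}_{\nu_i}(\varphi)-\Sigma_\zeta\|\le C(\tilde w_i+\tilde w_i^2)$, where $\tilde w_i=\cW_2(\nu_i,m_\zeta)\le w_i+Cr_\zeta$. With \eqref{eq:vw}, inequality \eqref{eq:stein} becomes
\[
0\le-\lambda+C(\epsilon+r_\zeta+N^{-1/2})+CI .
\]
It remains to take $r_\zeta$ small and $N$ large.
\end{proof}

\subsection{Localization}

If $E=\R^d$, let $a(z)$ be the mean of $m_z$, which is Lipschitz in $z$. For $j\in\mathbb Z^d$ let $\cZ_j=\{z\in\cZ:a(z)\in j+[-1,1]^d\}$. If $E=\T^d$, we use a single index $j$ and $\cZ_j=\cZ$. The next lemma says that an almost self-consistent point is determined by finitely many coordinates.

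\begin{lem}\label{lem:modes}
There are an integer $n$ and orthogonal projections $Q_j$ of rank at most $n$ such that
\[
|z-z'|\le2|Q_j(z-z')|+2|g(z)|+2|g(z')|\qquad(z,z'\in\cZ_j).
\]
\end{lem}

\begin{proof}
Let $\Gamma_j$ be an $\epsilon$-net of the torus, or an $\epsilon$-net containing $j$ of the ball of center $j$ and radius $1/\epsilon$. Its size $n$ depends only on $\epsilon$ and $d$. Let $Q_j$ project onto the span of $\varphi(\Gamma_j)$. The function $\psi=(\mathrm{Id}-Q_j)\varphi$ satisfies $|\psi|\le L\dist(\cdot,\Gamma_j)$. The uniform bound on fourth moments then gives $m_z(|\psi|^2)\le C\epsilon^2$ for $z\in\cZ_j$. By Cauchy--Schwarz, the LSI and \eqref{eq:grad},
\[
\big|(\mathrm{Id}-Q_j)(T(z)-T(z'))\big|\le C\epsilon\,\|\sqrt{m_z}-\sqrt{m_{z'}}\|_{L^2}\le C\epsilon\sqrt{\cH(m_z|m_{z'})}\le C\epsilon|z-z'|.
\]
Choose $\epsilon$ so that $C\epsilon\le1/2$, and write $z=T(z)+g(z)$.
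\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decomp}]
Let $\chi$ be smooth, supported in $[-1,1]^d$, with $\sum_j\chi^2(\cdot-j)=1$. Given $X=x$, draw an index $j$ with probability $\chi^2(a(z_x)-j)$; on the torus this step is void. Then draw a Gaussian vector $\theta$ in $Q_j\HH$ with mean $Q_jz_x$ and covariance $\mathrm{Id}/N$. Let $\Theta=(j,\theta)$, let $k(\Theta|x)$ be its conditional density, and set $Z=\EE[z_X|\Theta]$.

Since $x\mapsto z_x$ is $L/\sqrt N$-Lipschitz, $\EE|\na_x\ln k(\Theta|X)|^2\le C(N^{-1}+n)$. The conditional law $\nu^\Theta$ is proportional to $k(\Theta|\cdot)\nu$, so
\[
\EE\,\cI_N(\nu^\Theta)\le2\cI_N(\nu)+C .
\]
Let $X'$ be a copy of $X$, conditionally independent given $\Theta$. Both $z_X$ and $z_{X'}$ belong to $\cZ_j$, and $\EE|Q_j(z_X-z_{X'})|^2\le4\EE|\theta-Q_jz_X|^2\le4n/N$. Lemmas~\ref{lem:modes} and~\ref{lem:stein}(i) give
\[
N\,\EE|z_X-Z|^2=\frac N2\,\EE|z_X-z_{X'}|^2\le C(1+\cI_N(\nu)).
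\]
The same bound holds for $N\EE|g(Z)|^2$, since $g$ is Lipschitz. By \eqref{eq:grad}, it also holds for $\EE\,\cI(\nu^\Theta|m_Z^{\otimes N})$. Conditioning on $Z$ instead of $\Theta$ only decreases this last quantity, by convexity.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
We have $|z_X-\zeta|\le L\varepsilon$, hence $|Z-\zeta|\le L\varepsilon$. For small $\varepsilon$ the non-linear LSI applies to $m_Z$, and \eqref{eq:grad} yields $\cF(m_Z)\le G(\zeta)+C|g(Z)|^2$. By \eqref{eq:expand}, $G(Z)$ satisfies a bound of the same form. Convexity, \eqref{eq:expand} and the LSI for $m_Z^{\otimes N}$ now give
\[
\cF^N(\nu)\le\EE\,\cF^N(\nu^Z)=\EE\big[\cH(\nu^Z|m_Z^{\otimes N})+NG(Z)+ND(z_X,Z)\big]\le NG(\zeta)+C(1+\cI_N(\nu)).
\]
Finally $\cF^N(m_\zeta^{\otimes N})\ge NG(\zeta)-C$, again by \eqref{eq:expand}.
\end{proof}

We will also use the following variant. Let $\mathcal A\subset\cK$ be non-empty and compact, and replace $Z$ by a nearest point of $\mathcal A$. This moves $Z$ by at most $|z_X-Z|+\dist(z_X,\mathcal A)$. By the Lipschitz bound on $z\mapsto\na V_z$, \eqref{eq:grad}, the LSI and convexity, the new variable $Z\in\mathcal A$ satisfies
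\begin{equation}\label{eq:recenter}
\EE\big[\cH(\nu^Z|m_Z^{\otimes N})+\cI_N(\nu^Z)+N|z_X-Z|^2\big]\le C\Big(1+\cI_N(\nu)+N\int\dist(z_x,\mathcal A)^2\dd\nu\Big).
\end{equation}

\section{Log-Sobolev inequality modulo phases}\label{sec:LSI}

\subsection{The landscape}\label{sec:landscape}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
(i) When $z$ ranges over a bounded subset of $\cZ$, the measures $m_z$ form a $\cW_2$-bounded family, which is relatively compact for $\cW_1$. So $T$ is a compact map from $\cZ$ to $\cZ$. With the growth condition, this shows that $\cK$ is compact, and non-empty by Schauder's theorem. Non-degenerate points are isolated, so the first case reduces to the second. By \eqref{eq:values}, $G$ is constant on each submanifold, so $\mathcal V$ is finite.

Suppose that $z_i\in\cZ\setminus\cK$ and $|g(z_i)|=o(\dist(z_i,\cK))$. The sequence is bounded, so by compactness of $T$ a subsequence converges to some $\zeta\in\cK$. Let $\zeta_i\in\cK$ be nearest to $z_i$, and let $h_i=(z_i-\zeta_i)/|z_i-\zeta_i|$. Then $(\mathrm{Id}+\Sigma_\zeta A_\zeta)h_i\to0$. As $\Sigma_\zeta A_\zeta$ is compact, a subsequence of $h_i$ converges to a unit vector of the kernel. This vector is also normal to $\cK$ at $\zeta$, a contradiction.

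(ii) Assumption~\ref{assu:1} is preserved by the Holley--Stroock lemma, and $\cZ$ is bounded. The fixed points of the perturbed model are the points $\na\Lambda(y)$ with $y+\na R(\na\Lambda(y))=-\theta$. The left-hand side is a $\mathcal C^1$ Fredholm map of index $0$. At a solution, its derivative is the adjoint of $\mathrm{Id}+\Sigma_\zeta A_\zeta$. Its regular values form a residual set by the Sard--Smale theorem \cite{Smale}.
\end{proof}

From now on, Assumptions~\ref{assu:1} and~\ref{assu:2} hold. Let $G_k$ be the value of $G$ on $\cS_k$, and set
\[
\Delta(x)=\dist(z_x,\cK),\qquad \xi_\zeta(x)=\sqrt N|z_x-\zeta|,\qquad B_k'=\{x:\dist(z_x,\cS_k)\le2r\}.
\]
The function $\xi_\zeta$ is $L$-Lipschitz. The cutoff $\chi_k(x)=\min\big(1,(2-\dist(z_x,\cS_k)/r)_+\big)$ satisfies $|\na\chi_k|^2\le CN^{-1}\1_{B_k'\setminus B_k}$.

\begin{lem}\label{lem:wells}
The sets $\cS$ and $\cK\setminus\cS$ are compact. For $r$ small enough, there is $\delta>0$ such that, for all $k$ and $\zeta\in\cS_k$,
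\begin{equation}\label{eq:annulus}
\mm(B_k'\setminus B_k)\le e^{-N(G_k+4\delta)},\qquad\mm(\xi_\zeta\le C)\ge ce^{-NG_k}.
\end{equation}
\end{lem}

\begin{proof}
Let $J=R+\Lambda^*$, where $\Lambda^*$ is the Legendre transform of $\Lambda$. We claim that every $\zeta\in\cS$ has a neighborhood in $\cZ$ on which
\begin{equation}\label{eq:growth}
J(z)\ge G(\zeta)+c\dist(z,\cK)^2 .
\end{equation}
Write $\Sigma=\Sigma_\zeta$, $A=A_\zeta$ and $\Sigma_\epsilon=\Sigma+\epsilon\,\mathrm{Id}$. Let $\zeta'\in\cK$ be nearest to $z$, and let $h=z-\zeta'$. Since $\mathcal V$ is finite, $G(\zeta')=G(\zeta)$ for $z$ close to $\zeta$. For every $\theta\in\HH$,
\[
J(z)\ge G(\zeta')+D(z,\zeta')+\theta\cdot h-\ln\int e^{\theta\cdot(\varphi-\zeta')}\dd m_{\zeta'} .
\]
Take $\theta=\Sigma_\epsilon^{-1}h$ and expand. For fixed $\epsilon$, as $z\to\zeta$,
\[
J(z)\ge G(\zeta)+\tfrac12q(h)-o(|h|^2),\qquad q(h)=h\cdot(\Sigma_\epsilon^{-1}+A)h .
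\]
Set $u=\Sigma_\epsilon^{-1/2}h$ and $S_\epsilon=\mathrm{Id}+\Sigma_\epsilon^{1/2}A\Sigma_\epsilon^{1/2}$, so that $q(h)=u\cdot S_\epsilon u$. Stability means $S_0\ge0$. Hence the spectrum of $S_\epsilon$ lies in $[-\eta,C]$, where $\eta\to0$ with $\epsilon$, and
\[
q(h)\ge c|S_\epsilon u|^2-2\eta|u|^2 .
\]
Now $|u|^2\le q(h)+M|h|^2$. Moreover $\Sigma_\epsilon^{1/2}S_\epsilon u=(\mathrm{Id}+\Sigma_\epsilon A)h=g(z)+\epsilon Ah+o(|h|)$, and $|g(z)|\ge c_0|h|$. For a small fixed $\epsilon$ we get $q(h)\ge c|h|^2$ when $z$ is close to $\zeta$. This proves \eqref{eq:growth}.

Since $\cF(m)\ge J(m(\varphi))$, \eqref{eq:growth} shows that $m_{\zeta'}$ is a local minimizer of $\cF$ for all $\zeta'\in\cK$ near $\zeta$. Along $m^t\propto e^{t\theta\cdot\varphi}m_{\zeta'}$, \eqref{eq:expand} gives
\[
\cF(m^t)=G(\zeta')+\tfrac{t^2}2\,\theta\cdot(\Sigma_{\zeta'}+\Sigma_{\zeta'}A_{\zeta'}\Sigma_{\zeta'})\theta+o(t^2),
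\]
so local minimizers are stable. Thus $\cS$ is open in $\cK$. It is closed by continuity.

Take $r$ so small that $\cS_1,\dots,\cS_K$ and $\cK\setminus\cS$ are at mutual distances larger than $4r$, and that \eqref{eq:growth} holds within distance $2r$ of each $\cS_k$. Under $m_\zeta^{\otimes N}$, $z_x$ is a mean of i.i.d.\ vectors whose norm has all exponential moments. Cram\'er's theorem in separable Banach spaces \cite[Section 3.3]{DS}, Varadhan's lemma and \eqref{eq:expand} then give
\[
\limsup_{N\to\infty}N^{-1}\ln\mm(z_x\in\mathcal G)\le-\inf_{\mathcal G}J
\]
for every closed bounded $\mathcal G\subset\cZ$. This proves the first bound in \eqref{eq:annulus}. The second follows from \eqref{eq:expand} and Chebyshev's inequality, because $\int\xi_\zeta^2\dd m_\zeta^{\otimes N}=\mathrm{tr}\,\Sigma_\zeta\le C$.
\end{proof}

\subsection{Defective inequalities}

For compactly supported $\nu$, Lemma~\ref{lem:stein}(i) and Assumption~\ref{assu:2} give
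\begin{equation}\label{eq:coercive}
N\int\Delta^2\dd\nu\le C(1+\cI_N(\nu)).
\end{equation}
On $\R^d$, using \eqref{eq:grad} and \eqref{eq:WI} at a fixed point of $\cK$, we deduce that
\begin{equation}\label{eq:moment}
\int|x|^2\dd\nu\le C(N+\cI_N(\nu)).
\end{equation}
By truncation and Fatou's lemma, both bounds hold for all $\nu$ with finite Fisher information. In particular, Section~\ref{sec:decomp} applies to all such laws.

Let $\cK_N$ be a maximal $N^{-1/2}$-separated subset of $\cK$. The set $\cK$ meets finitely many $\cZ_j$, and $|\zeta-\zeta'|\le2|Q_j(\zeta-\zeta')|$ on $\cK\cap\cZ_j$ by Lemma~\ref{lem:modes}. Therefore
\begin{equation}\label{eq:packing}
\#\{\zeta'\in\cK_N:\sqrt N|\zeta'-\zeta|\le b\}\le Cb^n\qquad(\zeta\in\cK,\ b\ge1),
\end{equation}
and in particular $\#\cK_N\le CN^{n/2}$.

\begin{proof}[Proof of \eqref{eq:levels}]
We use that $\int\ln_+(q/p)\,p\le\ln(1+\int q)$ for a probability density $p$ and a function $q\ge0$, by Jensen's inequality.

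Take $Z\in\cK$ as in \eqref{eq:recenter}. Since $|\zeta_X-Z|\le2|z_X-Z|$, \eqref{eq:expand} and \eqref{eq:values} give
\[
\ell_\nu(X)-NG(\zeta_X)\le\ln\frac{\nu}{\nu^Z}(X)+\ln\frac{\nu^Z}{m_Z^{\otimes N}}(X)+CN|z_X-Z|^2 .
\]
The positive parts of the two logarithms have expectations at most $1$ and $1+\EE\cH(\nu^Z|m_Z^{\otimes N})$. By \eqref{eq:recenter} and \eqref{eq:coercive}, the positive part in \eqref{eq:levels} has integral at most $C(1+\cI_N(\nu))$.

For the negative part, let $q=\sum_{\zeta\in\cK_N}m_\zeta^{\otimes N}$. Use \eqref{eq:expand} at a point of $\cK_N$ within $N^{-1/2}$ of $\zeta_x$. This gives
\[
NG(\zeta_x)-\ell_\nu(x)\le\ln\frac q\nu(x)+C\big(1+N\Delta(x)^2\big).
\]
The negative part thus has integral at most $\ln(1+\#\cK_N)+C(1+\cI_N(\nu))$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:outside}]
Write $\nu=f^2\mm$. We first show that, for any fixed $r'>0$,
\begin{equation}\label{eq:agmon}
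\nu(\Delta\ge r')\le CN^{-1}\cI_N(\nu)+e^{-cN}.
\end{equation}
Let $\chi=\exp\big(-\epsilon N\min((r'-\Delta)_+,r'/2)\big)$. Then $|\na\chi|^2\le\epsilon^2L^2N\chi^2\1_{\Delta\ge r'/2}$. Apply \eqref{eq:coercive} to the law proportional to $\chi^2\nu$. With $Y=\int_{\Delta\ge r'/2}\chi^2\dd\nu$, we get
\[
\frac{Nr'^2}4\,Y\le C\big(Y+e^{-\epsilon Nr'}+\cI_N(\nu)+\epsilon^2NY\big).
\]
For small $\epsilon$ and large $N$, the terms in $Y$ are absorbed on the left. Since $\chi=1$ on $\{\Delta\ge r'\}$, \eqref{eq:agmon} follows.

Next, cover the compact set $\cK\setminus\cS$ by finitely many open balls of centers $\zeta\in\cK\setminus\cS$ and radii $r_\zeta/2$, with $r_\zeta\le r$ as in Lemma~\ref{lem:stein}(ii). For each of them, let $\chi_\zeta(x)=\min(1,(2-2|z_x-\zeta|/r_\zeta)_+)$. This function is supported in $B_0$. By the lemma,
\[
\int\chi_\zeta^2\dd\nu\le C\int|\na(f\chi_\zeta)|^2\dd\mm\le C\,\cI_N(\nu)+CN^{-1}\nu(B_0).
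\]
For some $r'>0$, $B_0$ is covered by $\{\Delta\ge r'\}$ and the sets $\{\chi_\zeta=1\}$. Summing these bounds and absorbing $CN^{-1}\nu(B_0)$ proves \eqref{eq:outside}.
\end{proof}

Taking $\nu=m_*^N$ in \eqref{eq:outside} shows that $\cS\ne\emptyset$. Taking it in \eqref{eq:levels} shows that $|\ln Z_N|\le CN$. Then \eqref{eq:levels} gives, for all $\nu$,
\begin{equation}\label{eq:crude}
\cH(\nu|m_*^N)\le C\big(\cI_N(\nu)+N\big).
\end{equation}

\subsection{Tightening}

\begin{proof}[Proof of Theorem~\ref{thm:LSI}(ii) and (iii)]
Fix $k$ with $\cS_k=\{\zeta\}$, and drop the indices $k$, $\zeta$ and $N$. Let $\gamma=m_\zeta^{\otimes N}$ and $\mu=\mm/\mm(B)$, so that $\pi=\1_B\mu$. By \eqref{eq:annulus}, $\mu(B'\setminus B)\le e^{-cN}$. Define
\[
\mathcal Q(u)=\int_{B'}|\na u|^2\dd\mu+\int_{B'\setminus B}u^2\dd\mu .
\]

\emph{Step 1: comparison with $\gamma$.} On $B'$ we have $N\Delta^2=\xi^2$. Applying \eqref{eq:coercive} to the law proportional to $\chi^2\mu$ gives $\pi(\xi^2)\le C$. So half of the mass of $\pi$ lies in $\{\xi\le C\}$, and \eqref{eq:expand} yields $\mm(B)\le Ce^{-NG(\zeta)}$. Together with \eqref{eq:annulus} and \eqref{eq:expand}, this shows that
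\begin{equation}\label{eq:compare}
\Big|\ln\frac{\mathrm d\mu}{\mathrm d\gamma}\Big|\le C(1+\xi^2),\qquad\pi(\xi^2)+\gamma(\xi^2)\le C .
\end{equation}

\emph{Step 2: a defective inequality.} Let $v=u\chi$, with $u$ normalized so that $\sigma=v^2\mu$ is a probability measure. By \eqref{eq:compare}, the LSI for $\gamma$, \eqref{eq:grad} and \eqref{eq:coercive},
\[
\int v^2\ln v^2\dd\mu\le\cH(\sigma|\gamma)+C\big(1+\sigma(\xi^2)\big)\le C\big(1+\cI_N(\sigma)\big).
\]
Since $s\ln s-s+1\ge0$, we have $\Ent_\pi(u^2)\le\int_{B'}(v^2\ln v^2-v^2+1)\dd\mu$. By homogeneity, for all $u$,
\begin{equation}\label{eq:deflocal}
\Ent_\pi(u^2)\le C\big(\pi(u^2)+\mathcal Q(u)\big).
\end{equation}

\emph{Step 3: a Poincar\'e inequality.} We claim that $\pi(u^2)\le C\mathcal Q(u)$ whenever $\pi(u)=0$. Otherwise, along a sequence $N\to\infty$, there are functions $u$ with $\pi(u)=0$, $\pi(u^2)=1$ and $\mathcal Q(u)\to0$. By \eqref{eq:deflocal}, the variables $u^2$ are uniformly integrable under $\pi$.

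Let $\tilde u=\arctan u$ and, for $b\ge1$, let $\eta_b=\min(1,(2-\xi/b)_+)$. For large $N$ this cutoff is supported in $B$. The Poincar\'e inequality for $\gamma$ and \eqref{eq:compare} give
\[
\Var_\gamma(\tilde u)\le2\Var_\gamma(\eta_b\tilde u)+C\gamma(\xi>b)\le e^{Cb^2}\mathcal Q(u)+Cb^{-2}.
\]
Hence $\Var_\gamma(\tilde u)\to0$. By \eqref{eq:compare}, events of vanishing $\gamma$-probability have vanishing $\pi$-probability. So $\tilde u(X)-\tilde u(X')\to0$ in probability, for $X,X'$ independent with law $\pi$. By tightness the same holds for $u$. Uniform integrability then gives $\Var_\pi(u)\to0$, a contradiction.

\emph{Step 4: conclusion.} Let $\nu=f^2\mm$ and $u=f-\pi(f)$. Rothaus' lemma \cite[Lemma 5.1.4]{BGL} states that $\Ent_\pi(f^2)\le\Ent_\pi(u^2)+2\pi(u^2)$. By Steps 2 and 3, this is at most $C\mathcal Q(u)$. Multiplying by $\mm(B)$ and using $u^2\le2f^2+2\pi(f^2)$ on $B'\setminus B$,
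\[
\nu(B)\,\cH\big(\nu(\cdot|B)|\pi\big)\le C\big(\cI_N(\nu)+\nu(B'\setminus B)+e^{-cN}\big).
\]
Since $B'\setminus B\subset B_0$, summing over $k$ and using \eqref{eq:outside} proves \eqref{eq:modulo}.

If $\cK=\{\zeta\}$, then $N\Delta^2=\xi^2$ everywhere. The four steps apply with $B=B'=E^N$ and $\chi=1$, and no error term appears. This proves (iii).
\end{proof}

\section{Relaxation to the phases}\label{sec:dyn}

By Assumption~\ref{assu:1}, $\na^2U_N\ge-C$. We use the following standard consequences \cite{AGS,BGL,BoGL}:
\begin{equation}\label{eq:semigroup}
\begin{gathered}
\partial_t\cF^N(\nu P_t)=-\cI_N(\nu P_t),\qquad\cI_N(\nu P_t)\le e^{Ct}\cI_N(\nu),\\
\cW_2(\nu P_t,\nu)\le\int_0^t\sqrt{\cI_N(\nu P_s)}\dd s,\qquad\cH(\nu P_1|m_*^N)\le C\cW_2^2(\nu,m_*^N).
\end{gathered}
\end{equation}
The first line implies, for $t\ge1$,
\begin{equation}\label{eq:smoothing}
\cI_N(\nu P_t)\le C\big(\cF^N(\nu P_{t-1})-\cF^N(\nu P_t)\big)\le C\cH(\nu|m_*^N).
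\end{equation}
With \eqref{eq:crude}, it also implies
\begin{equation}\label{eq:crudedecay}
\cH(\nu P_t|m_*^N)\le e^{-ct}\cH(\nu|m_*^N)+CN .
\end{equation}
We say that a law $\sigma$ is \emph{trapped in $B_k$} if $\sigma\le e^{N(G_k+3\delta)}\1_{B_k}\mm$.

\subsection{Passing the saddle points}

The idea is to follow the level $\ell_{\nu_t}$ pointwise instead of on average. By \eqref{eq:levels}, it should decrease at a speed comparable to its distance from $N\mathcal V$. By \eqref{eq:outside}, this speed should remain of order at least $1$ outside the wells. The integral of the inverse speed over all levels is $O(\ln N)$, and its exponential provides a Lyapunov functional.

\begin{lem}\label{lem:escape}
There is $C_*>0$ such that, with $\tau=C_*\ln N$, every law $\nu$ with $\cH(\nu|m_*^N)\le N^3$ satisfies
\[
\nu P_\tau=\Big(1-\frac1N\Big)\sigma+\frac1N\nu',
\]
where $\sigma$ is a convex combination of trapped laws and $\nu'$ is a law with $\cH(\nu'|m_*^N)\le N^3$.
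\end{lem}

\begin{proof}
\emph{Step 1: reductions.} By \eqref{eq:crudedecay}, after waiting a time $C\ln N$ we may assume that $\cH(\nu|m_*^N)\le CN$. Write $\nu_t=\nu P_t$ and $\mathfrak t=\sum_ke^{N(G_k+2\delta)}\1_{B_k}\mm$. It is enough to show that
\begin{equation}\label{eq:goal}
\int\min(\nu_t,\mathfrak t)\ge1-CN^{-2}\qquad\text{for }t\ge C\ln N .
\end{equation}
Indeed, split $\min(\nu_t,\mathfrak t)$ according to the wells and discard the pieces of mass less than $e^{-\delta N}$. The others are trapped once normalized, and their total mass exceeds $1-1/N$. This gives the decomposition. As $\nu'\le N\nu_t$, we have $\cH(\nu'|m_*^N)\le\ln N+N(\cH(\nu_t|m_*^N)+1)\le N^3$.

Replacing the density $h=\mathrm d\nu/\mathrm dm_*^N$ by $\min(h,e^{N^3/2})+N^{-2}$ and normalizing moves $\nu$ by at most $CN^{-2}$ in total variation. To prove \eqref{eq:goal}, we may therefore assume that $|\ell_\nu|\le N^3$. By the maximum principle, $\ell:=\ell_{\nu_t}$ obeys the same bound at all times, which justifies the integration by parts below.

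\emph{Step 2: the functional.} Let $C_1$ be the constant in \eqref{eq:levels}, and set
\[
\kappa=2(C_1+10),\qquad \alpha=\frac1{(\kappa+8)\,\#\mathcal V}.
\]
For $|s|\le N^3$, with $\mathsf d(s)=\dist(s,N\mathcal V)$, define
\[
w(s)=\frac1{2+(\mathsf d(s)-\kappa\ln N)_+},\qquad w_1(s)=\frac1{\max(\mathsf d(s),\kappa\ln N)}.
\]
Then $N^{-4}\le w_1\le w\le1/2$, the functions $\ln w$ and $\ln w_1$ are $\frac12$-Lipschitz, and $\alpha\int_{-N^3}^{N^3}w\le\ln N$. Let $\beta$ be smooth and non-increasing, equal to $1$ on $(-\infty,\delta]$ and to $0$ on $[2\delta,\infty)$. Set
\[
\psi(x,s)=\alpha\int_0^sw-4\ln N\sum_{k=1}^K\chi_k(x)\,\beta\Big(\frac sN-G_k\Big).
\]
The second term switches the functional off at the bottom of the wells. With primes denoting derivatives in $s$,
\[
N^{-5}\le e^\psi\le N,\qquad\alpha w\le\psi'\le1,\qquad\psi''\ge-\tfrac34\alpha w .
\]
For the last bound, note that the term containing $\beta''$ is $O(N^{-2}\ln N)$, and that $w\ge c/N$ on its support.

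From now on $\psi$, its derivatives, $w$ and $w_1$ are evaluated at $s=\ell(x)$. The partial gradients $\na_x\psi$ and $\na_x\psi'$ have norm at most $1$, and they vanish outside
\[
\mathcal N=\bigcup_{k=1}^K\big\{x\in B_k'\setminus B_k:\ \ell(x)\le N(G_k+2\delta)\big\}.
\]
Since $\nu_t=e^\ell\mm$, \eqref{eq:annulus} gives $\nu_t(\mathcal N)\le Ke^{-2\delta N}$. Define
\[
\mathcal L=\int e^\psi\dd\nu_t,\qquad\mathcal D=\int e^\psi w\,|\na\ell|^2\dd\nu_t .
\]
Using $\partial_t\nu_t=\na\cdot(\nu_t\na\ell)$, we get
\begin{align}
\partial_t\mathcal L&=-\int\na\big[e^\psi(1+\psi')\big]\cdot\na\ell\dd\nu_t\nonumber\\
&\le-\int e^\psi(\psi'+\psi'^2+\psi'')|\na\ell|^2\dd\nu_t+3\int_{\mathcal N}e^\psi|\na\ell|\dd\nu_t
\ \le\ -\frac\alpha8\mathcal D+e^{-cN}.\label{eq:dL}
\end{align}
The last step uses Young's inequality and $e^\psi/w\le N^5$.

\emph{Step 3: the dissipation controls the functional.} Let $\omega$ be either $e^\psi w$ or $e^\psi w_1$, and consider the law $\tilde\nu=\omega\nu_t/\nu_t(\omega)$. Since $N^{-9}\le\omega\le N$, we have $|\ell_{\tilde\nu}-\ell|\le10\ln N$. Also $|\na\ell_{\tilde\nu}|\le3|\na\ell|+\1_{\mathcal N}$, so
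\[
\nu_t(\omega)\,\cI_N(\tilde\nu)\le18\mathcal D+e^{-cN}.
\]
Let $\Omega=\{x:|\ell(x)-NG(\zeta_x)|\ge\kappa\ln N\}$. We split $\mathcal L$ into three parts.
\begin{itemize}
\item On $\Omega$ we have $w_1|\ell-NG(\zeta_x)|\ge1$, because $\mathsf d(\ell)\le|\ell-NG(\zeta_x)|$. Apply \eqref{eq:levels} to $\tilde\nu$ with $\omega=e^\psi w_1$, for which $\nu_t(\omega)\le\mathcal L/(\kappa\ln N)$. This gives
\[
\int_\Omega e^\psi\dd\nu_t\le\nu_t(\omega)\big(C_1\cI_N(\tilde\nu)+(C_1+10)\ln N\big)\le C\mathcal D+\tfrac12\mathcal L+e^{-cN}.
\]
\item On $B_0\setminus\Omega$ we have $w=1/2$. Applying \eqref{eq:outside} to $\tilde\nu$ with $\omega=e^\psi w$ gives $\int_{B_0\setminus\Omega}e^\psi\dd\nu_t\le C\mathcal D+e^{-cN}$.
\item On $B_k\setminus\Omega$, $k\ge1$, we have $\chi_k=1$ and $\ell\le N(G_k+\delta)$. Hence $e^\psi\le N^{-3}$ there.
\end{itemize}
Altogether, $\mathcal L\le C\mathcal D+3N^{-3}$.

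\emph{Step 4: conclusion.} Combined with \eqref{eq:dL}, this yields $\mathcal L(t)\le Ne^{-ct}+4N^{-3}$, which is at most $5N^{-3}$ for $t\ge C\ln N$. Outside $\bigcup_k\{x\in B_k':\ell(x)\le N(G_k+2\delta)\}$ we have $e^\psi\ge1/N$. This union thus has $\nu_t$-mass at least $1-5N^{-2}$. Removing $\mathcal N$ from it leaves a set on which $\nu_t\le\mathfrak t$, and \eqref{eq:goal} follows.
\end{proof}

\subsection{Inside a well}

\begin{lem}\label{lem:trapped}
Let $\sigma$ be trapped in $B_k$, and let $\sigma_t=\sigma P_t$. Then $\sigma_t(B_k^c)\le(2+t)e^{-\delta N}$ for all $t\ge0$. Moreover,
\[
\cI_N(\sigma_t)\le CNe^{-ct}+\varepsilon_N\qquad(1\le t\le N^2),
\]
where $\varepsilon_N=e^{-cN}$ if $\cS$ is finite, and $\varepsilon_N=C$ in general.
\end{lem}

\begin{proof}
\emph{Confinement.} By the spectral theorem, $\int\chi_k(\chi_k-P_t\chi_k)\dd\mm\le t\int|\na\chi_k|^2\dd\mm$. Since $\1_{B_k^c}\le1-\chi_k+\1_{B_k'\setminus B_k}$, it follows that
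\[
\int_{B_k^c}P_t\chi_k\dd\mm\le\int\chi_k(1-\chi_k)\dd\mm+t\int|\na\chi_k|^2\dd\mm+\mm(B_k'\setminus B_k)\le(2+t)\,\mm(B_k'\setminus B_k).
\]
By reversibility $\sigma_t\le e^{N(G_k+3\delta)}(P_t\chi_k)\mm$, and the first claim follows from \eqref{eq:annulus}. We also see that $\ell_{\sigma_t}\le CN$ and $\cH(\sigma|m_*^N)\le CN$.

\emph{The case of finite $\cS$.} Let $t\le N^2$, $\epsilon=\sigma_t(B_k^c)$ and $\mathcal E(t)=\cF^N(\sigma_t)+\ln\mm(B_k)$. The integral $\int_{B_k^c}\ell_{\sigma_t}\dd\sigma_t$ lies between $\epsilon\ln(\epsilon/Z_N)$ and $CN\epsilon$. As $\epsilon\le e^{-cN}$ and $|\ln\mm(B_k)|\le CN$,
\[
\big|\mathcal E(t)-\sigma_t(B_k)\,\cH\big(\sigma_t(\cdot|B_k)|\pi_k^N\big)\big|\le e^{-cN}.
\]
By \eqref{eq:modulo}, $-e^{-cN}\le\mathcal E\le-C\partial_t\mathcal E+e^{-cN}$. Hence $\mathcal E(t)\le CNe^{-ct}+e^{-cN}$, and \eqref{eq:smoothing} concludes.

\emph{The general case.} We first show that
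\begin{equation}\label{eq:localZ}
\int_{B_k}e^{-\xi_\zeta}\dd\mm\le Ce^{-NG_k}\qquad(\zeta\in\cS_k).
\end{equation}
By \eqref{eq:annulus}, the law proportional to $\chi_k^2e^{-\xi_\zeta}\mm$ has a bounded Fisher information. By \eqref{eq:coercive}, half of its mass lies in $B_k'\cap\{N\Delta^2\le C\}$. This set is covered by the sets $\{\xi_{\zeta'}\le C\}$, $\zeta'\in\cK_N\cap\cS_k$, each of which has $\mm$-measure at most $Ce^{-NG_k}$ by \eqref{eq:expand}. The integral is thus at most $Ce^{-NG_k}\sum_{\zeta'\in\cK_N}e^{-\sqrt N|\zeta-\zeta'|}$, and \eqref{eq:packing} gives \eqref{eq:localZ}.

Apply the Gibbs variational inequality to the function $\xi_\zeta+CN\1_{B_k^c}$, with $C$ so large that $e^{-CN}Z_N\le e^{-NG_k}$. For every law $\mu$,
\begin{equation}\label{eq:lowerF}
\cF^N(\mu)-NG_k\ge-C-\mu(\xi_\zeta)-CN\mu(B_k^c).
\end{equation}

Now fix $s\in[1,N^2]$ and write $I_s=\cI_N(\sigma_s)$. For $u\le N^2$ we have $N\sigma_{s+u}(B_k^c)\le1$. Decompose $\nu=\sigma_s$ as in \eqref{eq:recenter} with $\mathcal A=\cS_k$. Since $\dist(z_x,\cS_k)\le\Delta+C\1_{B_k^c}$, the right-hand side of \eqref{eq:recenter} is at most $C(1+I_s)$. Set
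\[
\mathsf a(u)=\EE\,\cF^N(\nu^ZP_u)-NG_k,\qquad\mathsf b(u)=\EE\,\cI_N(\nu^ZP_u)=-\mathsf a'(u).
\]
By \eqref{eq:semigroup}, $\mathsf b(u)\le Ce^{Cu}(1+I_s)$. The bound on the positive part in \eqref{eq:levels} gives $\mathsf a\le C(1+\mathsf b)$, whence
\[
\mathsf a(u)\le Ce^{-cu}(1+I_s)+C .
\]
On the other hand, use \eqref{eq:lowerF} with $\zeta=Z$. As $\xi_Z$ is $L$-Lipschitz, \eqref{eq:recenter} and \eqref{eq:semigroup} give
\[
-\mathsf a(u)\le C+\EE\,\xi_Z(X)+L\int_0^u\sqrt{\mathsf b}\le Ce^{Cu}\sqrt{1+I_s}.
\]
By convexity and \eqref{eq:smoothing}, for $1\le u\le N^2$,
\[
I_{s+u}\le\mathsf b(u)\le C\big(\mathsf a(u-1)-\mathsf a(u)\big)\le Ce^{-cu}(1+I_s)+Ce^{Cu}\sqrt{1+I_s}.
\]
For a large constant $u$, this gives $I_{s+u}\le\frac12I_s+C$. We iterate from $I_1\le CN$, and use \eqref{eq:semigroup} at intermediate times.
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{thm:dyn}]
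First let $\nu$ satisfy $\cH(\nu|m_*^N)\le N^3$. Iterating Lemma~\ref{lem:escape} produces convex combinations of trapped laws $\sigma^{(j)}$, and laws $\nu^{(j)}$ of relative entropy at most $N^3$. For $t\ge1$ and $q=\lfloor(t-1)/\tau\rfloor$,
\begin{equation}\label{eq:series}
\nu P_t=\Big(1-\frac1N\Big)\sum_{j=1}^qN^{1-j}\,\sigma^{(j)}P_{t-j\tau}+N^{-q}\,\nu^{(q)}P_{t-q\tau}.
\end{equation}
Note that $N^{-q}\le Ne^{-(t-1)/C_*}$. Decrease the rate $c$ of Lemma~\ref{lem:trapped} so that $e^{c\tau}\le\sqrt N$. That lemma, \eqref{eq:smoothing} and the convexity of $\cI_N$ then give, for $1\le t\le N^2$,
\begin{equation}\label{eq:final}
\cI_N(\nu P_t)\le CN^4e^{-ct}+\varepsilon_N,\qquad\nu P_t(B_0)\le CNe^{-ct}+e^{-cN}.
\end{equation}
For $t>N^2$, apply this to $\nu P_{t-N^2}$, whose relative entropy is still at most $N^3$. So \eqref{eq:final} holds for all $t\ge1$, up to a change of constants.

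Define $p_k=(1-1/N)\sum_{j\ge1}N^{1-j}\sigma^{(j)}(B_k)$. These numbers sum to $1$. By \eqref{eq:series} and the confinement bound of Lemma~\ref{lem:trapped}, for all $t\ge1$,
\begin{equation}\label{eq:weights}
|\nu P_t(B_k)-p_k|\le CNe^{-ct}+(2+t)e^{-\delta N}.
\end{equation}

Now consider a general $\nu_0$. By \eqref{eq:semigroup} and \eqref{eq:moment}, $\cH(\nu_1|m_*^N)\le C\mathsf n$. By \eqref{eq:crudedecay}, the previous argument applies to $\nu=\nu_{t_0}$ for some $t_0\le C\ln\mathsf n$. Hence \eqref{eq:final} and \eqref{eq:weights} hold for $\nu_t$ and all $t\ge2$, with $\mathsf n^Ce^{-ct}$ as the first term. For $t\le t_0+1$ this follows from the bound $\cI_N(\nu_t)\le C\mathsf n$ given by \eqref{eq:smoothing}.

For (i), apply \eqref{eq:recenter} to $\nu_t$ with $\mathcal A=\cS$, and let $p_t$ be the law of $Z$. We have $\dist(z_x,\cS)\le\Delta+C\1_{B_0}$. By joint convexity of the relative entropy and \eqref{eq:coercive},
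\[
\cH\Big(\nu_t\,\Big|\int_{\cS}m_\zeta^{\otimes N}p_t(\mathrm d\zeta)\Big)\le C\big(1+\cI_N(\nu_t)+N\nu_t(B_0)\big)\le\mathsf n^Ce^{-ct}+C .
\]
For (ii), the bound on $\cH_{\rm ph}(\nu_t)$ follows from \eqref{eq:modulo} and \eqref{eq:final}. Pinsker's inequality in each well gives
\[
\Big\|\nu_t-\sum_{k=1}^K\nu_t(B_k)\pi_k^N\Big\|_{TV}\le C\sqrt{\cH_{\rm ph}(\nu_t)},
\]
and \eqref{eq:weights} allows us to replace $\nu_t(B_k)$ by $p_k$.
\end{proof}

\end{document}
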